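\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Pt}{\tilde{\mathsf{P}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thetaos}{\hat\theta_{\mathrm{os}}}

\title{A short proof of the efficiency theorem for causal mediation with
intermediate confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventional direct and indirect effects remain identified when treatment
affects a confounder of the mediator and the outcome. D\'iaz, Hejazi, Rudolph
and van der Laan found their efficient influence function in the non-parametric
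model. We give a short and complete proof of that theorem for discrete,
continuous or mixed data. The parameter is the integral of the outcome against
a product of seven marginal densities, with exponents $\pm1$, and the influence
function has one term for each of them. Once this is observed, the theorem
reduces to linearizing a product of seven numbers. The same representation
gives a Hellinger bound on the remainder when the outcome and the weights are
bounded. We also prove the weak convergence of the one-step estimator, and show
by example why the conditions originally stated for it must be amended.
\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of a treatment is transmitted by
a given intermediate variable. Natural direct and indirect effects answer this
question, but they are generally unidentified when treatment affects a
confounder of the mediator and the outcome \citep{avin}. Interventional effects
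avoid the difficulty by drawing the mediator at random from a counterfactual
distribution \citep{vvr}. Their efficiency theory was developed by
\citet{diaz}, and concurrently by \citet{benkeser}. The main theorem of
\citet{diaz}, their Theorem~1, gives the efficient influence function (EIF) on
which their efficiency bound and both of their estimators rest. Related results
now cover longitudinal data \citep{dwr}, data augmented with a permuted
confounder \citep{liu}, and cluster-randomized trials \citep{ham}.

We know of three ways to prove such a theorem. The first treats the data as
discrete. This is the route of \citet{diaz}, who apply the delta method and
omit both the algebra and the passage to general data. The derivative rules of
\citet[\S3.4]{kennedy} shorten the algebra, but for general data they produce a
candidate that must still be verified. The second way differentiates under the
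integral sign, expresses the derivative of each conditional density through a
conditional score, and converts each resulting integral into an inner product
with the full score \citep[see][]{levy}. The third rearranges a von Mises
remainder into products of differences of nuisance functions, and then shows
that those products are negligible along submodels
\citep[see][\S3.2]{kennedy}.

Our contribution is a proof that needs (i) no reduction to discrete data, (ii)
no conditional scores or differentiation under the integral sign, and (iii) no
rearrangement of a remainder or control of nuisance functions along a submodel.
It consists of seven multiplications, Fubini's theorem, and Taylor's theorem for
one rational function. Its only hypotheses are that the parameter is well
defined and that the stated function has finite variance.

Several ingredients are borrowed. The seven marginals appear in the proof of
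\citet{diaz}, as the arguments of their delta method. That the derivative of a
sum of products with respect to one factor is a marginal divided by that factor
is familiar from discrete Bayesian networks \citep{darwiche}. Deducing a
gradient from a second-order expansion is classical. What we add is the pair of
exact identities (\ref{eq:pair}) below, which write the parameter and its linear
approximation as integrals against one fixed measure, so that they can be
compared pointwise.

We also give two complements, neither of which is used in the main proof. One
treats arbitrary regular submodels. The other is the weak convergence of the
one-step estimator, Theorem~2 of \citet{diaz}. That statement is false as
printed in the arXiv version, whose numbering we follow, and we prove an amended
form. We do not treat their targeted minimum loss estimator.

\section{Notation and definition of the parameter}

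The observation $O=(W,A,Z,M,Y)$ consists of covariates, a categorical
treatment, an intermediate confounder, a mediator, and a real outcome. Its
distribution $\P$ has a density $p$ with respect to a product $\nu$ of
$\sigma$-finite measures, with counting measure for $A$. We use the letter $p$
also for marginal and conditional densities, and $\nu$ for any product of its
factors. The model places no restriction on $p$. We write
$\P\phi=\int\phi\dd\P$, let $\|\cdot\|$ be the norm of $L_2(\P)$, and let
$L_2^0(\P)$ be the subspace of functions with mean zero.

Fix treatment levels $a'$ and $a^\star$, which may coincide. Suppressing
arguments, put
\begin{gather*}
 g'=p(a'\mid w),\qquad g^\star=p(a^\star\mid w),\qquad
 q=p(z\mid a',w),\qquad \pi=p(m\mid a^\star,w),\\
 b=\E(Y\mid A=a',Z=z,M=m,W=w).
\end{gather*}

\subsection{Interventional mediation effects}

Suppose that treatment is set to $a'$, while the mediator is drawn from the
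distribution it would have under $a^\star$ given $W$. Under the identifying
assumptions of \citet{vvr}, the mean outcome is
\begin{equation}\label{eq:theta}
 \theta=\theta(\P)=\int b\,q\,\pi\,p(w)\dd\nu(w,z,m).
\end{equation}
Interventional effects are differences of such means. Our results concern the
functional (\ref{eq:theta}) and involve no causal assumptions.

We assume throughout that $\theta$ is \emph{well defined} at $\P$. By this we
mean that $g'$ and $g^\star$ are positive almost surely, that
$p(m\mid a',z,w)>0$ almost everywhere on $\{q\,\pi\,p(w)>0\}$, and that
(\ref{eq:theta}) converges absolutely. Then
\[
 f(w,z,m,y)=p(y\mid a',z,m,w)\,q\,\pi\,p(w),
\]
taken to be zero where $q\,\pi\,p(w)=0$, is a probability density.

\section{Efficiency theory for $\theta$ in the non-parametric model}

For a bounded function $s$ with $\P s=0$, the densities $p_t=(1+ts)p$ form a
submodel with score $s$ when $|t|$ is small. The EIF is the function
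$\varphi\in L_2^0(\P)$ for which
\begin{equation}\label{eq:def}
 \theta(\P_t)=\theta(\P)+t\,\P(\varphi s)+o(t)
\end{equation}
along all these submodels \citep[\S25.3]{vdv}. Their scores are dense in
$L_2^0(\P)$, so there is at most one such function, and its variance is the
non-parametric efficiency bound. If the model is confined to continuous
densities, one takes $s$ continuous as well; these scores are still dense.

\begin{theorem}[Efficient influence function; \citealp{diaz}]\label{thm:eif}
Let
\[
 c=\frac{\pi}{p(m\mid a',z,w)},\qquad
 u=\int b\,\pi\dd\nu(m),\qquad
 v=\int b\,q\,\pi\dd\nu(z,m),
\]
and
\begin{equation}\label{eq:D}
\begin{split}
 D(o)={}&\frac{\one\{a=a'\}}{g'}\,c\,(y-b)
   +\frac{\one\{a=a'\}}{g'}\Big\{u-\int u\,q\dd\nu(z)\Big\}\\
  &+\frac{\one\{a=a^\star\}}{g^\star}\Big\{\int b\,q\dd\nu(z)-v\Big\}+v.
\end{split}
\end{equation}
If $\P D^2<\infty$, then $D-\theta$ is the EIF of $\theta$ at $\P$.
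\end{theorem}

Square integrability is part of what it means to be an EIF, so this is the
original statement with no added restriction. In particular, the outcome and
the weights may be unbounded, and $W$, $Z$ and $M$ may have any dimension.

The proof is in Section~\ref{s:eif}. Its idea is that $f$ is a product of seven
marginal densities with alternating exponents $\pm1$. When $\P$ is replaced by
a nearby distribution $\Pt$, these marginals are multiplied by factors
$\ell=(\ell_1,\dots,\ell_7)$, and we shall see that
\begin{equation}\label{eq:pair}
 \theta(\Pt)=\int yf\,\Pi(\ell)\dd\nu,\qquad
 \Pt D=\int yf\,S(\ell)\dd\nu,
\end{equation}
where
\[
 \Pi(\ell)=\frac{\ell_1\ell_3\ell_5\ell_7}{\ell_2\ell_4\ell_6},\qquad
 S(\ell)=\ell_1-\ell_2+\ell_3-\ell_4+\ell_5-\ell_6+\ell_7.
\]
The theorem holds because $S$ is the tangent to $\Pi$ at $(1,\dots,1)$.

Definitions of the EIF differ in the submodels they admit. Call a submodel
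\emph{regular}, with score $s$, if
$(\sqrt{p_t}-\sqrt p)/t\to s\sqrt p/2$ in $L_2(\nu)$. With no further
assumption, the proof gives (\ref{eq:def}) along a regular submodel for each
$s\in L_2^0(\P)$. Some authors ask for (\ref{eq:def}) along \emph{every} regular
submodel. This cannot hold without a restriction: if the range of $Y$ is
unbounded above, replacing $Y$ with probability $|t|^3$ by a value exceeding
$t^{-4}$ gives a regular submodel with score zero along which $\theta$
diverges. The usual boundedness conditions suffice, and the bounds on the
weights are needed only at $\P$.

\begin{proposition}[Hellinger bound on the remainder]\label{prop:hell}
Suppose that the range of $Y$ is contained in $[0,1]$, and that $1/g'$,
$1/g^\star$ and $\one\{A=a'\}c/g'$ are at most $K$ almost surely under $\P$.
There are a bounded version of $D$ and an absolute constant $C$ such that
\[
 |\theta(\Pt)-\Pt D|\le CK\int(\sqrt{\tilde p}-\sqrt p)^2\dd\nu
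\]
for every $\Pt$ at which $\theta$ is well defined. Consequently,
(\ref{eq:def}) holds with $\varphi=D-\theta$ along every regular submodel of
such distributions.
\end{proposition}

Another way to reach all regular submodels is to verify a Hellinger--Lipschitz
condition on a neighborhood of $\P$; see \citet{lc} and \citet{ckb}.

\section{Efficient estimation}

Let $h'=p(a'\mid m,w)$, $h^\star=p(a^\star\mid m,w)$ and $r=p(z\mid a',m,w)$.
Since $p(w,a^\star,m)=p(w,m)h^\star$ and $p(w,a',z,m)=p(w,m)h'r$, we have
\begin{equation}\label{eq:kappa}
 \frac{c}{g'}=\frac{q}{g^\star}\,\frac{p(w,a^\star,m)}{p(w,a',z,m)}
 =\frac{\kappa}{g^\star},\qquad\text{where }
 \kappa=\frac{q\,h^\star}{r\,h'}.
\end{equation}
This is the parameterization by which \citet{diaz} avoid densities of the
mediator. Put $g=(g',g^\star)$, $h=(h',h^\star)$ and $\eta=(b,g,h,q,r,u,v)$. For
any value $\bar\eta$ of these functions, let $D_{\bar\eta}$ be (\ref{eq:D}) with
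$c/g'$ written as $\kappa/g^\star$ and with $\bar\eta$ in place of $\eta$. The
components of $\bar\eta$ need not come from a common distribution.

\subsection{One-step estimator}

Split independent observations $O_1,\dots,O_n$ from $\P$ into a fixed number of
folds. Let $j(i)$ be the fold of observation $i$, and let $\hat\eta_j$ be fitted
without fold $j$. The cross-fitted one-step estimator is
$\thetaos=n^{-1}\sum_iD_{\hat\eta_{j(i)}}(O_i)$. Below, the norm of a pair is the
sum of the norms of its components.

\begin{theorem}[Weak convergence of the one-step estimator]\label{thm:os}
Suppose that $\E Y^2<\infty$ and that, for some $\epsilon>0$, the following hold
for each $\hat\eta=\hat\eta_j$.
\begin{enumerate}[(i)]
\item Positivity: $g^\star$, $h'$ and $r$ exceed $\epsilon$ almost surely.
\item Rates:
\begin{multline*}
 \|\hat v-v\|\,\|\hat g-g\|
 +\|\hat b-b\|\big(\|\hat q-q\|+\|\hat h-h\|+\|\hat r-r\|\big)\\
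 +\big(\|\hat u-u\|+\|\hat g-g\|\big)\|\hat q-q\|=o_\P(n^{-1/2}).
\end{multline*}
\item Bounds: the components of $\eta$ and $\hat\eta$ are at most $1/\epsilon$
in absolute value; $\hat g'$, $\hat g^\star$, $\hat h'$ and $\hat r$ exceed
$\epsilon$; and $\hat q=0$ wherever $q=0$.
\item Consistency: $\|D_{\hat\eta}-D\|=o_\P(1)$.
\end{enumerate}
Then $n^{1/2}(\thetaos-\theta)\rightsquigarrow N(0,\sigma^2)$, with $\sigma^2$
equal to the efficiency bound $\P(D-\theta)^2$.
\end{theorem}

The proof rests on an exact expression for the bias. Decompositions of this kind
are given by \citet{diaz} and, for a known treatment probability, by
\citet{ham}. Let $\mathrm d\mu=\pi\,p(w)\dd\nu(w,z,m)$.

\begin{lemma}[Second-order term]\label{lem:bias}
Assume $\E Y^2<\infty$, (i), and (iii) with $\bar\eta$ in place of $\hat\eta$.
Put $\rho'=g'/\bar g'$ and $\rho^\star=g^\star/\bar g^\star$. Then
\begin{align*}
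 \P D_{\bar\eta}-\theta={}&
 \E\Big[\frac{\one\{A=a'\}}{\bar g^\star}(\bar\kappa-\kappa)(b-\bar b)\Big]
 +\E\big[(\rho^\star-1)(v-\bar v)\big]\\
 &+\int\big\{\rho'(\bar u-u)+\rho^\star(b-\bar b)+(\rho'-\rho^\star)u\big\}
   (q-\bar q)\dd\mu.
\end{align*}
\end{lemma}

Multiple robustness can be read off. The bias is zero if $(g,b,u)$ is correct.
It is also zero if one of $g$ and $v$ is correct, together with one of $(b,q)$
and $(q,h,r)$. These are five of the six configurations in Lemma~2 of
\citet{diaz}. The sixth, $(v,b,u)$, fails in the first example below.

\subsection{Relation with the original conditions}

Theorem~2 of \citet{diaz} lists only (i) and (ii), and its version of (ii) lacks
the product $\|\hat g-g\|\,\|\hat q-q\|$. Its proof uses (iv) without listing it,
and uses bounds such as (iii) in applying the Cauchy--Schwarz inequality. Two
examples show that neither the extra product nor (iv) can be dropped. In both,
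$W$ is constant, $A$, $Z$ and $M$ are independent Bernoulli$(1/2)$ variables,
$(a',a^\star)=(1,0)$, and every estimator not mentioned equals its target. The
original rate expression is then exactly zero in each example.

First let $Y=Z$, so that $b=u=z$. With $\delta=n^{-1/5}/4$, take
$\hat g'=\hat q(1)=1/2+\delta$ and $\hat g^\star=\hat q(0)=1/2-\delta$.
Conditions (i), (iii) and (iv) hold. By Lemma~\ref{lem:bias} the bias is
$4\delta^2/(1-4\delta^2)$, while the variance is $O(1/n)$. Hence
$n^{1/2}(\thetaos-\theta)\to\infty$ in probability.

Next let $Y$ be a further independent Bernoulli$(1/2)$ variable, and take
$\hat g=(1/4,3/4)$. Conditions (i)--(iii) hold, and
$D_{\hat\eta}=1/2+(4/3)\one\{a=1\}(y-1/2)$. The limiting variance is $2/9$,
whereas $\sigma^2=1/2$.

A correction to the published paper has appeared \citep{corr}. We have not seen
its text, and we claim no priority for these amendments.

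\section*{Supplementary material}

The sections below contain the proofs of all the results.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Efficient influence function: Theorem~\ref{thm:eif}}\label{s:eif}

\begin{proof}
Write each conditional density in $f$ as a ratio of marginals, and multiply out
the brackets in (\ref{eq:D}), using $\int uq\dd\nu(z)=v$. This gives
\begin{equation}\label{eq:seven}
 f=\frac{p_1p_3p_5p_7}{p_2p_4p_6},\qquad
 D=D_1-D_2+D_3-D_4+D_5-D_6+D_7,
\end{equation}
with the following entries.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{clll}
\toprule
k & p_k & D_k & p_kD_k\\
\midrule
1 & p(w,a',z,m,y) & \one\{a=a'\}\,cy/g' & yf\\
2 & p(w,a',z,m)   & \one\{a=a'\}\,cb/g' & b\,q\,\pi\,p(w)\\
3 & p(w,a',z)     & \one\{a=a'\}\,u/g'  & u\,q\,p(w)\\
4 & p(w,a')       & \one\{a=a'\}\,v/g'  & v\,p(w)\\
5 & p(w,a^\star,m)& \one\{a=a^\star\}\{\int bq\dd\nu(z)\}/g^\star
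                  & \{\int bq\dd\nu(z)\}\,\pi\,p(w)\\
6 & p(w,a^\star)  & \one\{a=a^\star\}\,v/g^\star & v\,p(w)\\
7 & p(w)          & v                   & v\,p(w)\\
\bottomrule
\end{array}
\]
The last column is the product of the preceding two, taken at the treatment
level that appears in $p_k$. For instance, $p_2=p(m\mid a',z,w)\,q\,g'\,p(w)$,
so $p_2c/g'=q\,\pi\,p(w)$. By the definitions of $b$, $u$ and $v$, every row says
the same thing:
\begin{equation}\label{eq:key}
 p_kD_k\text{ is }yf\text{ with the variables absent from }p_k
 \text{ integrated out.}
\end{equation}
The terms $D_2,\dots,D_7$ are $\P$-integrable because (\ref{eq:theta}) converges
absolutely. Since $D$ is integrable, so is $D_1$; that is,
$\int|y|f\dd\nu<\infty$.

Let $\tilde p$ be a density with $|\tilde p-p|\le\delta p$, where
$\delta\le1/2$. Integrating this inequality shows that $\tilde p_k=\ell_kp_k$
with $|\ell_k-1|\le\delta$. Thus $\tilde f=f\,\Pi(\ell)$ by (\ref{eq:seven}),
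which gives the first identity in (\ref{eq:pair}). Both $D_k$ and $\ell_k$
depend only on the variables in $p_k$, so (\ref{eq:key}) and Fubini's theorem
give
\begin{equation}\label{eq:term}
 \Pt D_k=\int\ell_k\,p_kD_k\dd\nu=\int yf\,\ell_k\dd\nu.
\end{equation}
The alternating sum over $k$ is the second identity in (\ref{eq:pair}).

The functions $\Pi$ and $S$ have the same value and gradient at $(1,\dots,1)$.
By Taylor's theorem there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:taylor}
 |\Pi(\ell)-S(\ell)|\le C_0\max_k(\ell_k-1)^2
 \qquad\text{on }[1/2,3/2]^7.
\end{equation}
Subtracting the two identities therefore yields
\begin{equation}\label{eq:bound}
 |\theta(\Pt)-\Pt D|\le C_0\,\delta^2\int|y|f\dd\nu.
\end{equation}
Taking $\tilde p=p$ gives $\P D=\theta$. Taking $\tilde p=(1+ts)p$ gives
\[
 \theta(\P_t)=\P_tD+O(t^2)=\theta+t\,\P\{(D-\theta)s\}+O(t^2),
\]
which is (\ref{eq:def}).
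\end{proof}

For an unbounded score $s\in L_2^0(\P)$, let $s_t$ be $s$ truncated at
$\pm|t|^{-1/4}$ and then centered, and put $p_t=(1+ts_t)p$. We have $s_t\to s$
in $L_2(\P)$ and $|ts_t|\le2|t|^{3/4}$. This submodel is regular with score $s$,
because $(\sqrt{p_t}-\sqrt p)/t=s_t\sqrt p/(1+\sqrt{1+ts_t})$. The error in
(\ref{eq:bound}) is $O(|t|^{3/2})$ and $\P(Ds_t)\to\P(Ds)$, so (\ref{eq:def})
holds along it too.

\section{Proposition~\ref{prop:hell}}

\begin{proof}
Write $H^2=\int(\sqrt{\tilde p}-\sqrt p)^2\dd\nu$. Put $\ell_k=\tilde p_k/p_k$
where $p_k>0$, and set $\ell_k=D_k=0$ where $p_k=0$. We may then take
$0\le D_k\le K$ everywhere, and (\ref{eq:term}) holds for every $\Pt$ by
Tonelli's theorem.

Let $\Delta=\sum_k(\sqrt{\ell_k}-1)^2$. The marginal of $f$ on the variables in
$p_k$ equals $p_k$ times one of $c/g'$, $1/g'$, $1/g^\star$ and $1$, so it is at
most $Kp_k$. By the Cauchy--Schwarz inequality, passing to marginals does not
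increase the Hellinger distance. Hence
\[
 \int f\Delta\dd\nu
 \le K\sum_k\int(\sqrt{\tilde p_k}-\sqrt{p_k})^2\dd\nu\le7KH^2.
\]

With $C_1=\max(5C_0,282)$, we claim that
\begin{equation}\label{eq:onesided}
 \tilde f\ge f\,\{S(\ell)-C_1\Delta\}\qquad\text{almost everywhere.}
\end{equation}
This is trivial where $f=0$. Where $f>0$ and $\ell\in[1/2,3/2]^7$, it follows
from $\tilde f=f\,\Pi(\ell)$, from (\ref{eq:taylor}), and from
$(\ell_k-1)^2\le5\Delta$. Off that cube $\Delta>1/20$, so
$S(\ell)\le\sum_k\ell_k\le2\Delta+14\le282\Delta$, and the right side of
(\ref{eq:onesided}) is not positive.

Let $D^\circ$ be defined like $D$, with $1-y$ in place of $y$. Multiply
(\ref{eq:onesided}) first by $y$ and then by $1-y$, and integrate:
\[
 \theta(\Pt)\ge\Pt D-7C_1KH^2,\qquad
 1-\theta(\Pt)\ge\Pt D^\circ-7C_1KH^2.
\]
By (\ref{eq:D}), $D+D^\circ=1$ almost everywhere on $\{p>0\}$. On $\{p=0\}$,
which has $\Pt$-probability at most $H^2$, we have $D+D^\circ\ge-6K$. As
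$K\ge1$, it follows that $\Pt D^\circ\ge1-\Pt D-7KH^2$. The two inequalities now
give the stated bound with $C=7C_1+7$.

Along a regular submodel $H^2=O(t^2)$, so $\theta(\P_t)=\P_tD+O(t^2)$. Since $D$
is bounded,
\[
 \frac{\P_tD-\P D}{t}
 =\int D\,\frac{\sqrt{p_t}-\sqrt p}{t}\,(\sqrt{p_t}+\sqrt p)\dd\nu
 \longrightarrow\P(Ds).\qedhere
\]
\end{proof}

\section{Lemma~\ref{lem:bias}}

\begin{proof}
Because $\theta$ is well defined, $p(w,a',z,m)>0$ at $\mu$-almost every point of
$\{q>0\}$. Condition (i) therefore applies at those points, and gives
\[
 p(w,a',z,m)=p(w,m)\,h'r\ge\epsilon^2p(w,a^\star,m)\ge\epsilon^3\pi\,p(w).
\]
Thus, for any function $\phi(w,z,m)$,
\begin{equation}\label{eq:dom}
 \int_{\{q>0\}}|\phi|\dd\mu\le\epsilon^{-3}\,\E\big[\one\{A=a'\}|\phi|\big].
\end{equation}
Together with (iii), this makes all the integrals below finite.

Split $\bar\kappa$ as $(\bar\kappa-\kappa)+\kappa$, and note from
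(\ref{eq:kappa}) that $p(w,a',z,m)\,\kappa/g^\star=q\,\pi\,p(w)$. Let $R$ be the
first expectation in the lemma. The four summands of $D_{\bar\eta}$ then have
means
\[
 R+\int\rho^\star(b-\bar b)q\dd\mu,\qquad
 \int\rho'\bar u\,(q-\bar q)\dd\mu,\qquad
 \int\rho^\star\bar b\,\bar q\dd\mu-\E(\rho^\star\bar v),\qquad
 \E\bar v.
\]
Adding these, and using $\int\rho^\star bq\dd\mu=\E(\rho^\star v)$ and
$\theta=\E v$, we get
\[
 \P D_{\bar\eta}-\theta=R+\E\big[(\rho^\star-1)(v-\bar v)\big]
 +\int(\rho'\bar u-\rho^\star\bar b)(q-\bar q)\dd\mu.
\]
Finally add $\int\rho^\star(b-u)(q-\bar q)\dd\mu$, which is zero on integrating
over $m$ first.
\end{proof}

\section{Theorem~\ref{thm:os}}

\begin{proof}
We use the standard cross-fitting argument \citep{dml,kennedy}. Let $\P_n$ be the
empirical distribution of the sample, and $\P_{n,j}$ that of the $n_j$
observations in fold $j$. Since $\P D=\theta$,
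\[
 \thetaos-\theta=(\P_n-\P)D+\sum_j\frac{n_j}{n}
 \big\{(\P_{n,j}-\P)(D_{\hat\eta_j}-D)+(\P D_{\hat\eta_j}-\theta)\big\}.
\]
Given the data outside fold $j$, the variable
$(n_j/n)(\P_{n,j}-\P)(D_{\hat\eta_j}-D)$ has mean zero and variance at most
$\|D_{\hat\eta_j}-D\|^2/n$. It is $o_\P(n^{-1/2})$ by (iv) and Chebyshev's
inequality.

For the bias, apply Lemma~\ref{lem:bias} with $\bar\eta=\hat\eta_j$. By (i) and
(iii), the functions $1/\hat g^\star$, $\rho'$, $\rho^\star$ and $u$ are bounded.
Moreover, up to constants depending only on $\epsilon$,
\[
 |\hat\kappa-\kappa|\lesssim|\hat q-q|+|\hat h-h|+|\hat r-r|,\qquad
 |\rho'-1|+|\rho^\star-1|\lesssim|\hat g-g|.
\]
The Cauchy--Schwarz inequality, with (\ref{eq:dom}) for the last integral of the
lemma, bounds $|\P D_{\hat\eta_j}-\theta|$ by a constant times the expression in
(ii). Hence $\thetaos-\theta=(\P_n-\P)D+o_\P(n^{-1/2})$.

The weights in $D$ are bounded, by (\ref{eq:kappa}), (i), (iii) and
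$g'=\E(h'\mid W)>\epsilon$. Thus $\P D^2<\infty$. The central limit theorem gives
the normal limit, and Theorem~\ref{thm:eif} identifies its variance as the
efficiency bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Avin et~al.(2005)]{avin}
Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific
effects. In \emph{Proceedings of the 19th International Joint Conference on
Artificial Intelligence}, 357--363.

\bibitem[Benkeser(2020)]{benkeser}
Benkeser, D. (2020). Nonparametric inference for interventional effects with
multiple mediators. arXiv:2001.06027.

\bibitem[Chen et~al.(2026)]{ckb}
Chen, Y., Kennedy, E.~H. and Balakrishnan, S. (2026). On the equivalence between
Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W.
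and Robins, J. (2018). Double/debiased machine learning for treatment and
structural parameters. \emph{The Econometrics Journal} 21, C1--C68.

\bibitem[Darwiche(2003)]{darwiche}
Darwiche, A. (2003). A differential approach to inference in Bayesian networks.
\emph{Journal of the ACM} 50, 280--305.

\bibitem[D\'iaz et~al.(2021)]{diaz}
D\'iaz, I., Hejazi, N.~S., Rudolph, K.~E. and van der Laan, M.~J. (2021).
Nonparametric efficient causal mediation with intermediate confounders.
\emph{Biometrika} 108, 627--641. arXiv:1912.09936.

\bibitem[D\'iaz et~al.(2024)]{corr}
D\'iaz, I., Hejazi, N.~S., Rudolph, K.~E. and van der Laan, M.~J. (2024).
Correction to ``Nonparametric efficient causal mediation with intermediate
confounders''. \emph{Biometrika}.

\bibitem[D\'iaz et~al.(2022)]{dwr}
D\'iaz, I., Williams, N. and Rudolph, K.~E. (2022). Efficient and flexible
causal mediation with time-varying mediators, treatments, and confounders.
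arXiv:2203.15085.

\bibitem[Ham et~al.(2026)]{ham}
Ham, D., Cheng, C. and Li, F. (2026). Semiparametric causal mediation analysis
in cluster-randomized trials with post-treatment confounding. arXiv:2611.11903.

\bibitem[Kennedy(2022)]{kennedy}
Kennedy, E.~H. (2022). Semiparametric doubly robust targeted double machine
learning: a review. arXiv:2203.06469.

\bibitem[Levy(2019)]{levy}
Levy, J. (2019). Tutorial: deriving the efficient influence curve for large
models. arXiv:1903.01706.

\bibitem[Liu et~al.(2024)]{liu}
Liu, R., Williams, N.~T., Rudolph, K.~E. and D\'iaz, I. (2024). General targeted
machine learning for modern causal mediation analysis. arXiv:2408.14620.

\bibitem[Luedtke and Chung(2023)]{lc}
Luedtke, A. and Chung, I. (2023). One-step estimation of differentiable
Hilbert-valued parameters. arXiv:2303.16711.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University
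Press.

\bibitem[VanderWeele et~al.(2014)]{vvr}
VanderWeele, T.~J., Vansteelandt, S. and Robins, J.~M. (2014). Effect
decomposition in the presence of an exposure-induced mediator-outcome
confounder. \emph{Epidemiology} 25, 300--306.

\end{thebibliography}
\end{document}
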